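# Energy-optimal soft navigational feedback for dense cruising flocks with positive definite repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

Dykhovychnyi and Panchenko [1] observed numerically that switching off navigational feedback near the virtual leader reduces the battery drain of a flock. We ask which feedback is best when no functional form is prescribed, and how much it saves.

We answer both questions for a leader moving at constant velocity, in the limit where the radius and the density of the flock both tend to infinity. We assume that velocity alignment is always active, that the potentials are tame, and that the repulsive pair potential has a positive Fourier transform. The competitors are all conservative controllers, including centralized ones, whose stiffness is asymptotically smaller than the density.

For almost every initial condition, we obtain a sharp lower bound on the long-time drain at a given mean distance from the leader. Smooth versions of one explicit law attain it asymptotically. In dimension $d\in\{2,3\}$, this law applies no thrust within a radius $r_0$, and a thrust proportional to $|x|-\frac{d}{d+1}r_0$ outside. In this regime the linear feedback of Olfati-Saber is strictly suboptimal, but the largest possible saving is only about $10.5\%$ in the plane and $5.9\%$ in space.

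## 1 Introduction

A group of organisms or robots traveling in close formation has to resist its own crowding. In the model of Olfati-Saber (O-S) [2], cohesion comes from *navigational feedback*, which pulls each agent toward a virtual leader with a force linear in their separation. Dykhovychnyi and Panchenko [1] adapted this model to swimming robots. They treat the short-range interactions as the physical forces of Dissipative Particle Dynamics (DPD). They also allow nonlinear feedback that vanishes within a distance $r_0$ of the leader. We call this ball the *dead zone*.

In [1], battery drain is proportional to the magnitude of the thrust. The problem posed there is to minimize the mean drain subject to bounds on the mean deviations from the leader. A grid search over four parameters, with 100 agents, suggested that linear feedback is suboptimal. That finding was left without proof.

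A dead zone can be expected to help when the agents have room to stay out of contact. Under tight packing, however, repulsion must be opposed at all times, and an idle agent passes its load to others. This leads to the question studied here. *Among all feedback laws, which one holds a tightly packed flock together most cheaply, and how much better is it than the linear one?*

Earlier work on economical collective control addresses different problems. Linear gains for vehicle formations are optimized under a quadratic cost in [3]. Finite-horizon flocking at low density is studied in [4], also with a quadratic cost. In [5], an $\ell^1$ bound on the controls produces sparse strategies for reaching velocity consensus. To our knowledge, the permanent cost of holding a crowded flock together has not been determined.

The main difficulty is that a finite flock need not settle in a global energy minimum. A pressure quadratic in the density is familiar from DPD simulations [6], and the corresponding continuum limit is studied in [7–10]. Those results concern global minimizers, or first-order dynamics on bounded time intervals with suitably prepared data. We need the pressure in *every* stable equilibrium. We obtain it from the trace of the Hessian, when the pair potential has a positive Fourier transform. The sign of this transform is known to govern particle clumping in smoothed particle hydrodynamics [11]. Related second-order conditions were used in [12] to bound the dimension of local minimizers.

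All our results assume a leader in uniform motion, velocity alignment without a threshold, tame potentials, and the Fourier condition above. They concern the limit of large radius and large density. Our contributions are the following.

- **Sharp lower bound.** We find the least drain, with its exact constant, over all conservative controllers whose stiffness is small compared with the density (Theorem 1). The controller may label the agents and use all their positions. The stiffness restriction cannot be dropped.
- **Necessity of a dead zone.** Every asymptotically optimal controller in this class produces the same limiting density and thrust. It spends a vanishing share of its drain inside an explicit ball (Theorem 1).
- **Shape of the flock.** For a broad class of radial laws, all stable equilibria have the same limiting profile, however slowly the density diverges (Theorem 2).
- **Optimal law and exact saving.** Laws of the form proposed in [1] attain the bound asymptotically. We compute their parameters and their advantage over linear feedback (Theorem 3).

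Section 2 describes the model and the optimization problem. Section 3 derives the pressure law, and Section 4 proves the lower bound. Section 5 treats radial feedback, and Section 6 identifies the optimal law.

## 2 Model of collective motion

Consider $N$ agents of mass $M$ in $\mathbb R^d$, $d\in\{2,3\}$, following a leader of constant velocity. Let $X=(x_1,\dots,x_N)$ and $W=(w_1,\dots,w_N)$ be their positions and velocities relative to the leader, and write $x_{ij}=x_i-x_j$. The equations of [1] are

$$
\dot X=W,\qquad M\dot W=-\nabla U(X)-L(X)W-\nabla\Phi(X)-G(W)W. \tag{1}
$$

We call a function *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. This includes functions built from finitely many polynomials, powers, exponentials, logarithms and case distinctions. Tameness is used only to prove that trajectories converge.

### 2.1 Ambient forces

The repulsive potential and the viscous force are given by

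$$
U(X)=\sum_{i<j}\psi(x_{ij}),\qquad \psi(x)=A\int_{|x|}^\infty s\,w_C(s)\,ds,\qquad (L(X)W)_i=B\sum_j w_D(|x_{ij}|)(w_i-w_j).
$$

Here $A,B>0$, and the weights $w_C,w_D:[0,\infty)\to[0,1]$ are non-increasing, $C^1$ and compactly supported. The weight $w_C$ vanishes on $[r_C,\infty)$. In particular, $\psi\in C_c^2(\mathbb R^d)$ and $-\Delta\psi(0)\le dA$.

**Assumption 1.** The potential $\psi$ is tame, and $\hat\psi(\omega)=\int e^{-i\omega\cdot x}\psi(x)\,dx>0$ for all $\omega\in\mathbb R^d$.

We put $\kappa=\int\psi>0$.

**Example 1.** Let $w_C(s)=(1-s/r_C)_+^3$. Then $\psi=\frac{Ar_C^2}{20}(1-t)_+^4(1+4t)$ with $t=|x|/r_C$. This is Wendland's $C^2$ function, whose Fourier transform is positive for $d=2,3$ [13, Chapter 10].

### 2.2 Self-propulsion forces

The thrust of agent $i$ is

$$
u_i=-\nabla_{x_i}\Phi(X)-g(|w_i|)w_i,
$$

and $(G(W)W)_i=g(|w_i|)w_i$.

**Assumption 2.** The function $g$ is $C^1$ and positive on $[0,\infty)$.

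For example, a constant $g$ gives linear velocity alignment. Assumptions 1 and 2 are in force throughout.

In [1], $\Phi$ is a sum of identical radial potentials. We allow more general potentials.

**Definition 1.** A *controller* is a tame $C^2$ function $\Phi:\mathbb R^{Nd}\to\mathbb R$ that tends to infinity as $|X|\to\infty$. A *resting state* of $\Phi$ is a critical point of $H=U+\Phi$ at which $\nabla^2H$ is positive semi-definite.

**Proposition 1.** *For any controller, every solution of (1) converges to an equilibrium $(X,0)$. For Lebesgue almost every initial condition, $X$ is a resting state.*

*Proof.* See Appendix A. ∎

### 2.3 Battery drain and the dense limit

The performance measures of [1] are the averages of $|u_i|$, $|x_i|$ and $|w_i|$ over the agents and over the duration of a task. By Proposition 1, as the duration grows they converge to

$$
\bar U=\frac1N\sum_i|\nabla_{x_i}\Phi(X)|,\qquad \bar Q_{dev}=\frac1N\sum_i|x_i|,\qquad \bar V_{dev}=0.
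$$

A statement about all resting states therefore describes the long-time performance of almost every trajectory. We also define the *stiffness* of the controller at $X$ by

$$
\Lambda=\frac1N\max\{\Delta\Phi(X),0\},
$$

where the Laplacian is taken in $\mathbb R^{Nd}$. The linear feedback $-\alpha x_i$ has $\Lambda=d\alpha$.

Keep the ambient forces fixed, and let $Q=Q_N$ be the permitted mean distance from the leader. All limits below are taken as $N\to\infty$ in the *dense limit*

$$
Q\to\infty,\qquad \nu:=N/Q^d\to\infty. \tag{2}
$$

The natural unit of thrust is

$$
F_N=\kappa N/Q^{d+1}.
$$

**Definition 2.** A sequence of resting states $X_N$ of controllers $\Phi_N$ is *admissible* if

$$
\limsup \bar Q_{dev}/Q\le1\qquad\text{and}\qquad \Lambda/\nu\to0.
$$

The second condition is what we mean by *soft* feedback. It leaves considerable freedom, since a thrust of size $F_N$ that varies over a distance $Q$ has stiffness of order $\nu/Q^2$.

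## 3 Pressure in a resting flock

In this section we show that the stress in a resting state is close to an isotropic pressure, quadratic in the density. The constants do not depend on $N$, $Q$, the controller or the resting state.

Put $\varepsilon=1/Q$ and $y_i=\varepsilon x_i$. For a function $p$ on $\mathbb R^d$, write $p_\varepsilon=\varepsilon^{-d}p(\cdot/\varepsilon)$. Fix an even, non-negative $\zeta\in C_c^\infty(\mathbb R^d)$ with integral one, and define

$$
\mu=\frac1N\sum_i\delta_{y_i},\qquad \tau=\frac1{NF_N}\sum_iu_i\,\delta_{y_i},\qquad \rho=\zeta_\varepsilon*\mu,\qquad f=\zeta_\varepsilon*\tau.
$$

The total variation of $\tau$ is the normalized drain $D=\bar U/F_N$, so $\|f\|_1\le D$.

We measure clumping at the interaction scale by

$$
\gamma=-\frac1{N\nu}\sum_{i,j}\Delta\psi(x_{ij})=\frac1{(2\pi)^d}\int|\varepsilon\omega|^2\,\hat\psi(\varepsilon\omega)\,|\hat\mu(\omega)|^2\,d\omega. \tag{3}
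$$

The sum includes $i=j$. Fourier inversion applies because $-\Delta\psi$ is continuous and compactly supported and has a non-negative transform, which is therefore integrable. The same quadratic form appears as an entropy dissipation in [8, 10]. Here it is controlled by stability.

**Lemma 1.** *At a resting state, $0\le\gamma\le(\Lambda+dA)/\nu$.*

*Proof.* The lower bound follows from (3). The trace of $\nabla^2H$ is non-negative, so

$$
-\sum_{i\ne j}\Delta\psi(x_{ij})=-\Delta U\le\Delta\Phi\le N\Lambda.
$$

The diagonal terms add at most $NdA$. ∎

When $\gamma$ is small, the local density hardly depends on the kernel used to measure it.

**Lemma 2.** *For every $p\in C_c(\mathbb R^d)$ and $\eta>0$, there is a constant $C_{p,\eta}$ such that*

$$
\Big\|p_\varepsilon*\mu-\Big(\int p\Big)\rho\Big\|_2\le\eta\|\rho\|_2+C_{p,\eta}\,\gamma^{1/2}.
$$

*Proof.* Replacing $p$ by $p-(\int p)\zeta$, we may assume that $\int p=0$. Let $\varpi(z)=(1+|z|)^{-d-1}$. Since $\varpi\le C\,\varpi*\zeta$, Young's convolution inequality gives

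$$
\|\varpi_\varepsilon*\mu\|_2\le C\|\varpi_\varepsilon*\rho\|_2\le C_0\|\rho\|_2. \tag{4}
$$

Choose a real Schwartz function $\theta$ with $\int\theta=1$ and $\hat\theta$ compactly supported. As $s\to0$, we have $p*\theta_s\to p$ uniformly. Outside a fixed ball containing the support of $p$, we also have $|p*\theta_s(z)|\le Cs|z|^{-d-1}$. Hence we can fix $s$ so that $q=p*\theta_s$ satisfies $|p-q|\le\eta\varpi/C_0$. By (4),

$$
\|(p-q)_\varepsilon*\mu\|_2\le\eta\|\rho\|_2.
$$

The function $\hat q$ is smooth, has compact support, and vanishes at the origin. Assumption 1 therefore gives $|\hat q(\omega)|^2\le C|\omega|^2\hat\psi(\omega)$. By Plancherel's theorem and (3), $\|q_\varepsilon*\mu\|_2^2\le C\gamma$. ∎

Next we introduce Hardy's local stress [14]. For $K\in C_c(\mathbb R^d\times\mathbb R^d)$, put

$$
\mathcal B[K](y)=\frac1{N^2\varepsilon^{2d}}\sum_{i,j}K\Big(\frac{y-y_i}\varepsilon,\frac{y-y_j}\varepsilon\Big).
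$$

Let $S(x)=-\nabla\psi(x)\otimes x=Aw_C(|x|)\,x\otimes x$, and define, entry by entry,

$$
\sigma=\mathcal B[K_0],\qquad K_0(z,z')=\frac1{2\kappa}S(z'-z)\int_0^1\zeta\big(z+t(z'-z)\big)\,dt.
$$

The matrix field $\sigma$ is smooth, compactly supported, symmetric and positive semi-definite. We use the operator norm for matrices.

**Proposition 2.** *At a resting state, $\operatorname{div}\sigma=f$. Moreover, for every $\eta>0$, the remainder $\Sigma=\sigma-\frac12\rho^2I_d$ satisfies*

$$
\|\Sigma\|_1\le\eta\|\rho\|_2^2+C_\eta\gamma. \tag{5}
$$

*Proof.* In the $(i,j)$ term of $\sigma$ we have $z'-z=x_{ij}$, and

$$
S(x_{ij})\int_0^1\nabla\zeta(z+tx_{ij})\,dt=\nabla\psi(x_{ij})\big(\zeta(z)-\zeta(z')\big).
$$

Since $\nabla\psi$ is odd, summation gives

$$
\operatorname{div}\sigma(y)=\frac{Q^{d+1}}{\kappa N^2}\sum_i\zeta_\varepsilon(y-y_i)\sum_j\nabla\psi(x_{ij}).
$$

At equilibrium the inner sum equals $u_i$. Thus $\operatorname{div}\sigma=f$.

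Integration by parts gives $\int S=\kappa I_d$, so $\iint K_0=\frac12I_d$. It is therefore enough to prove, for each scalar $K\in C_c$, that

$$
\Big\|\mathcal B[K]-\Big(\iint K\Big)\rho^2\Big\|_1\le\eta\|\rho\|_2^2+C_{K,\eta}\gamma\qquad\text{for all }\eta>0. \tag{6}
$$

If $K=p\otimes q$ with $p,q\in C_c$, then $\mathcal B[K]=(p_\varepsilon*\mu)(q_\varepsilon*\mu)$. In this case (6) follows from Lemma 2 and the inequalities of Cauchy–Schwarz and Young. It then holds for finite sums of such products.

For general $K$ and any $\eta'>0$, the Stone–Weierstrass theorem and a cutoff provide a finite sum of products $K'$ with $|K-K'|\le\eta'\,\varpi\otimes\varpi$. By (4), the contribution of $K-K'$ to the left side of (6) is at most

$$
\eta'\big(C_0^2+\|\varpi\|_1^2\big)\|\rho\|_2^2.
$$

Taking $\eta'$ small proves (6). ∎

To use (5), we need a bound on $\|\rho\|_2$. It comes from an inequality of Serre [15, Theorem 2.3]: every smooth, compactly supported field $\sigma$ of symmetric positive semi-definite matrices satisfies

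$$
\int(\det\sigma)^{1/(d-1)}\le C_d\|\operatorname{div}\sigma\|_1^{d/(d-1)}. \tag{7}
$$

**Lemma 3.** *At a resting state, $\|\rho\|_2^2\le C\big(D^{d/(d+1)}+\gamma\big)$.*

*Proof.* Let $t>0$. Where $|\Sigma|\le\rho^2/4$, we have $\sigma\ge\frac14\rho^2I_d$, and hence

$$
\rho^2\le t\rho+t^{-2/(d-1)}\rho^{2d/(d-1)}\le t\rho+Ct^{-2/(d-1)}(\det\sigma)^{1/(d-1)}.
$$

Elsewhere, $\rho^2\le4|\Sigma|$. Integrating and using (7), we obtain

$$
\|\rho\|_2^2\le t+Ct^{-2/(d-1)}D^{d/(d-1)}+4\|\Sigma\|_1.
$$

Now apply (5) with $\eta=1/8$ and minimize over $t$. ∎

**Corollary 1.** *Along any sequence of resting states with $D$ bounded and $\Lambda/\nu\to0$, the norm $\|\rho\|_2$ is bounded and $\|\Sigma\|_1\to0$.*

*Proof.* Lemma 1 and (2) give $\gamma\to0$. Apply Lemma 3, and then (5) with arbitrarily small $\eta$. ∎

## 4 Lower bound on the battery drain

Section 3 suggests minimizing the total variation of the pressure $\rho^2/2$ under constraints on mass and mean distance. We first write down the solution. Let

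$$
a=\frac{d+3}{2d},\qquad R=\frac{d+3}{d+1},
$$

so that $a<R<2a$. Define

$$
\rho_*(y)=\begin{cases}b\,a(R-a),&|y|\le a,\\ b\,|y|\,(R-|y|)_+,&|y|>a,\end{cases}
\qquad
k_*(s)=\begin{cases}0,&s\le a,\\ b\,(2s-R),&s>a.\end{cases} \tag{8}
$$

Direct integration gives

$$
\int\rho_*=\int|y|\rho_*=\begin{cases}143125\,\pi b/124416,&d=2,\\ 713\,\pi b/480,&d=3.\end{cases}
$$

We choose $b$ so that both integrals equal one, and set

$$
c_*=\frac{d-1}{d+1}\,b.
$$

Note that $\nabla(\rho_*^2/2)=-k_*(|y|)\frac y{|y|}\rho_*$.

Optimality is certified by a calibrating vector field, a standard device in total variation problems [16]. We take

$$
\xi(y)=\Big[1-\Big(1-\frac{|y|}a\Big)_+^2\Big]\frac y{|y|},\qquad m=\operatorname{div}\xi.
$$

The field $\xi$ is $C^1$, has a bounded gradient, and satisfies $|\xi|\le1$.

**Lemma 4.** *We have $m>0$ and $\int k_*(|y|)\rho_*=c_*$. Every probability density $\rho\in L^2$ with finite first moment satisfies*

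$$
\frac12\int m\rho^2\ \ge\ c_*+\frac12\int m(\rho-\rho_*)^2-b(d-1)\Big(\int|y|\rho-1\Big). \tag{9}
$$

*Proof.* For $|y|\le a$, we have

$$
m=\frac{d+1}{a^2}(R-|y|),\qquad \rho_*=\frac{d-1}{d+1}\,ba^2.
$$

For $|y|\ge a$, we have $m=(d-1)/|y|$. Thus $m>0$, and

$$
m\rho_*=b(d-1)(R-|y|)_+\qquad\text{on }\mathbb R^d.
$$

Since $R-1=2/(d+1)$, it follows that

$$
\frac12\int m\rho_*^2=c_*,\qquad \int m\rho_*\rho\ge2c_*-b(d-1)\Big(\int|y|\rho-1\Big).
$$

Substituting these into $\rho^2=(\rho-\rho_*)^2+2\rho_*\rho-\rho_*^2$ proves (9).

Finally, $\xi=y/|y|$ wherever $k_*\ne0$. Hence

$$
\int k_*\rho_*=-\int\xi\cdot\nabla(\rho_*^2/2)=\frac12\int m\rho_*^2=c_*.\qquad∎
$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. In the dense limit (2), every admissible sequence satisfies*

$$
\liminf\ \bar U/F_N\ge c_*.
$$

*If, in addition, $\bar U/F_N\to c_*$, then:*

1. *$\mu$ converges weakly to $\rho_*\,dy$;*
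2. *$\tau$ converges weakly to $-k_*(|y|)\frac y{|y|}\rho_*\,dy$;*
3. *the share of the drain spent by agents with $|x_i|\le aQ$ tends to zero.*

*Proof.* It suffices to consider subsequences on which $D$ is bounded. By Proposition 2 and Corollary 1,

$$
D\ge-\int f\cdot\xi=\int\sigma:\nabla\xi=\frac12\int m\rho^2+o(1).
$$

Also, $\int|y|\rho\le\bar Q_{dev}/Q+C\varepsilon\le1+o(1)$. Lemma 4 now gives

$$
D\ge c_*+\frac12\int m(\rho-\rho_*)^2-o(1), \tag{10}
$$

which proves the lower bound.

Suppose that $D\to c_*$. Since $m$ is continuous and positive, (10) implies that $\rho\to\rho_*$ in $L^2_{\rm loc}$. Both are probability densities and $\varepsilon\to0$, so the first statement follows.

By Corollary 1, $\sigma\to\frac12\rho_*^2I_d$ in $L^1_{\rm loc}$. Taking the divergence shows that $\zeta_\varepsilon*\tau\to\nabla(\rho_*^2/2)$ in distributions. The total variation of $\tau$ is bounded, so $\tau$ has the same limit against functions in $C_c$.

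Total variation on an open set is lower semicontinuous. Therefore

$$
\liminf|\tau|\big(\{a<|y|<R\}\big)\ge\int k_*\rho_*=c_*=\lim|\tau|(\mathbb R^d).
$$

The mass of $|\tau|$ outside this annulus thus tends to zero. This gives the third statement, and also the tightness that completes the second. ∎

**Remark 1.** The condition $\Lambda=o(\nu)$ cannot be weakened to $\Lambda=O(\nu)$. Assign to each agent a site $z_i\in r_C\mathbb Z^d$ with $|z_i|\le Q$, placing at most $n=O(\nu)$ agents at each site. Let $\Phi=\frac\lambda2\sum_i|x_i-z_i|^2$ with $\lambda=2An$.

At $x_i=z_i$ we have $\nabla U=0$ and $\nabla^2U\ge-An\,I_{Nd}$. This configuration is therefore a nondegenerate local minimum of $H$, with $\bar U=0$, $\bar Q_{dev}\le Q$ and $\Lambda=O(\nu)$. Such a controller avoids all cost by stacking agents at common points, where the repulsive force of the model vanishes.

## 5 Radial navigational feedback

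To show that the bound is attained, we determine the resting states of the decentralized laws considered in [1].

**Definition 3.** A *radial law* is an unbounded, non-decreasing $C^1$ function $k:[0,\infty)\to[0,\infty)$ such that $k(0)=0$, $k'\le C(1+k)$, and $\phi(s)=\int_0^sk$ is tame. At scale $Q$, it defines the controller

$$
\Phi(X)=QF_N\sum_i\phi(|x_i|/Q),\qquad -\nabla_{x_i}\Phi=-F_N\,k(|x_i|/Q)\frac{x_i}{|x_i|}. \tag{11}
$$

Let $\rho_k(y)=(\ell-\phi(|y|))_+$, where $\ell$ is the unique constant for which $\int\rho_k=1$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and fix a radial law $k$. In the dense limit (2), every sequence of resting states of (11) satisfies $\mu\to\rho_k\,dy$ weakly, and*

$$
\frac{\bar U}{F_N}\to\int k(|y|)\rho_k,\qquad \frac{\bar Q_{dev}}Q\to\int|y|\rho_k,\qquad \frac\Lambda\nu\to0. \tag{12}
$$

Since the sequence is arbitrary, the limits (12) are uniform over resting states.

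*Proof.* Constants in this proof may depend on $k$.

*Step 1: a priori bounds.* Here $D=\int k(|y|)\,d\mu$. We have $k'(s)+(d-1)k(s)/s\le C(1+k(s))$ and $F_N/Q=\kappa\nu/Q^2$. Together with Lemma 1, these give

$$
\Lambda/\nu\le CQ^{-2}(1+D),\qquad \gamma\le o(1)\,(1+D). \tag{13}
$$

Put $J=\int|y|\,k(|y|)\,d\mu$. Since $\zeta$ is even, Proposition 2 and Lemma 3 yield

$$
J=-\int y\cdot f=\int\operatorname{tr}\sigma\le C\big(\|\rho\|_2^2+\gamma\big)\le C\big(D^{d/(d+1)}+\gamma\big).
$$

On the other hand, $D\le k(1)+J$. Combining these inequalities with (13) shows that $D$ and $J$ are bounded. Thus $\Lambda/\nu\to0$, and Corollary 1 applies.

For large $t$, we also have

$$
\int_{|y|>t}\big(k(|y|)+|y|\big)\,d\mu\le J\Big(\frac1t+\frac1{k(t)}\Big). \tag{14}
$$

Hence the measures $\mu$ are tight, and their weak convergence will imply (12).

*Step 2: compactness of the density.* We use the argument behind Allard's strong constancy lemma [17]. Let $\Gamma$ be the fundamental solution of the Laplacian, and put $T_{jl}v=\partial_j\partial_l(\Gamma*v)$. All terms in the identity $\nabla(\rho^2/2)=f-\operatorname{div}\Sigma$ are smooth and compactly supported. Therefore

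$$
\frac{\rho^2}2=\sum_j\partial_j\Gamma*f_j-\sum_{j,l}T_{jl}\Sigma_{jl}. \tag{15}
$$

The kernel $\nabla\Gamma$ is the sum of a function with arbitrarily small $L^1$ norm and a bounded Lipschitz function. Since $\|f\|_1$ is bounded, the Arzelà–Ascoli theorem shows that the first sum in (15) is precompact in $L^1_{\rm loc}$.

The Calderón–Zygmund estimate $|\{|T_{jl}v|>t\}|\le C\|v\|_1/t$ [18, Chapter II] shows that the second sum tends to zero in measure. It also tends to zero in distributions, because $T_{jl}$ is symmetric and maps test functions to bounded functions.

Along a subsequence, $\rho^2/2$ therefore converges both almost everywhere and in distributions to the same function. Write this function as $\rho_\infty^2/2$, with $\rho_\infty\ge0$. The $L^2$ bound and tightness imply that $\rho\to\rho_\infty$ in $L^1$, and that $\rho_\infty\in L^2$ is a probability density. Hence $\mu\to\rho_\infty\,dy$ weakly. Passing to the limit in $\operatorname{div}\sigma=f$ gives

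$$
\nabla(\rho_\infty^2/2)=-\rho_\infty\nabla\big[\phi(|y|)\big]. \tag{16}
$$

*Step 3: identification of the limit.* By (16), $\nabla\rho_\infty^2\in L^2_{\rm loc}$. Since $d\le3$, Sobolev embedding gives $\rho_\infty^2\in L^6_{\rm loc}$. Using (16) again, we get $\nabla\rho_\infty^2\in L^{12}_{\rm loc}$, so $\rho_\infty$ is continuous.

Let $\Omega$ be a connected component of $\{\rho_\infty>0\}$. By (16), $\rho_\infty=\ell-\phi(|y|)$ on $\Omega$ for some constant $\ell$. Thus $\Omega$ lies in the open ball $\{\phi(|y|)<\ell\}$. Since $\rho_\infty$ vanishes on $\partial\Omega$, this ball contains no boundary point of $\Omega$. Hence $\Omega$ is the whole ball.

Every component therefore contains the origin, so there is only one, and $\rho_\infty=\rho_k$. The limit does not depend on the subsequence, and (12) follows from (14). ∎

## 6 Energy-optimal self-propulsion forces

The function $k_*$ in (8) has a jump at $a$, which we smooth as follows. Let $\chi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put

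$$
k_\delta(s)=\chi\Big(\frac{s-a}\delta\Big)k_*(s),\qquad 0<\delta\le1.
$$

This is a radial law. It vanishes up to $a$, increases strictly thereafter, and is a bounded perturbation of a linear function. It thus belongs to the class of position alignment forces studied in [1].

For comparison, the linear law $k(s)=cs$ has the profile $\rho_k=\frac c2(R_{\rm lin}^2-|y|^2)_+$. Its mass and first moment both equal one when

$$
R_{\rm lin}=\frac{(d+1)(d+3)}{d(d+2)},\qquad c=c_{\rm lin}:=\frac{d(d+2)}{|\mathbb S^{d-1}|\,R_{\rm lin}^{d+2}}.
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and consider the dense limit (2).*

1. *There is a sequence $\delta_N\to0$ such that every sequence of resting states of the laws $k_{\delta_N}$ at scale $Q$ is admissible and satisfies $\bar U/F_N\to c_*$.*
2. *Every admissible sequence produced by linear feedback $-\alpha_Nx_i$ satisfies $\liminf\bar U/F_N\ge c_{\rm lin}>c_*$. For $\alpha_N=c_{\rm lin}\kappa N/Q^{d+2}$, every sequence of resting states is admissible and satisfies $\bar U/F_N\to c_{\rm lin}$.*

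*Proof.* (1) Let $\phi_*$ and $\phi_\delta$ be the primitives of $k_*$ and $k_\delta$ that vanish at zero. By (8), $\rho_*=(\rho_*(0)-\phi_*(|y|))_+$. Since $|\phi_\delta-\phi_*|\le C\delta$, the corresponding normalizing constants also differ by at most $C\delta$. Thus $\rho_{k_\delta}\to\rho_*$ uniformly as $\delta\to0$, with supports in a fixed ball. By Lemma 4,

$$
\int k_\delta\,\rho_{k_\delta}\to c_*,\qquad \int|y|\rho_{k_\delta}\to1.
$$

Theorem 2 provides an increasing sequence $N_n$ with the following property. For $N\ge N_n$, the three ratios in (12) lie within $1/n$ of their limits at every resting state of $k_{1/n}$. Take $\delta_N=1/n$ for $N_n\le N<N_{n+1}$.

(2) The last assertion is Theorem 2 for $k(s)=c_{\rm lin}s$. For a general admissible linear sequence, define $Q'$ by

$$
\alpha_N=c_{\rm lin}\kappa N/(Q')^{d+2}.
$$

Since $d\alpha_N=\Lambda=o(\nu)$, we have $Q'\to\infty$. Since $\bar U=\alpha_N\bar Q_{dev}$, Theorem 1 gives $\alpha_NQ\ge(c_*-o(1))F_N$. Hence $Q'=O(Q)$, and $Q'$ also satisfies (2).

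Theorem 2 at scale $Q'$ now yields

$$
\bar Q_{dev}\sim Q',\qquad \bar U\sim c_{\rm lin}\kappa N/(Q')^{d+1}.
$$

Admissibility forces $\limsup Q'/Q\le1$, and the bound follows. The values in Table 1 show that $c_{\rm lin}>c_*$. ∎

In the original units, the optimal law before smoothing is

$$
u^P(x)=\begin{cases}0,&|x|\le r_0,\\[2pt] -\alpha\Big(|x|-\dfrac d{d+1}r_0\Big)\dfrac x{|x|},&|x|>r_0,\end{cases}
\qquad r_0=\frac{d+3}{2d}\,Q,\qquad \alpha=\frac{2b\kappa N}{Q^{d+2}}.
$$

In three dimensions, the activation radius should therefore equal the permitted mean distance. The ambient forces affect only the gain $\alpha$, through the single number $\kappa$.

| | $d=2$ | $d=3$ |
|---|---|---|
| Optimal drain $c_*$ | $\frac{41472}{143125\pi}\approx0.09223$ | $\frac{240}{713\pi}\approx0.10714$ |
| Linear drain $c_{\rm lin}$ | $\frac{16384}{50625\pi}\approx0.10302$ | $\frac{46875}{131072\pi}\approx0.11384$ |
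| Largest saving $1-c_*/c_{\rm lin}$ | $\approx10.47\%$ | $\approx5.88\%$ |
| Activation radius $r_0/Q$ | $5/4$ | $1$ |
| Radius of the limiting profile, in units of $Q$ | $5/3$ | $3/2$ |
| Limiting fraction of idle agents | $162/229\approx71\%$ | $320/713\approx45\%$ |

**Table 1:** Optimal and linear feedback in the dense limit. Drains are in units of $F_N$. The last row is the mass of $\rho_*$ in the dead zone.

**Remark 2.** The dense limit arises without any tuning. Fix a linear gain $\alpha$ and let $N\to\infty$. Then $Q=(c_{\rm lin}\kappa N/\alpha)^{1/(d+2)}$ satisfies (2). By Proposition 1 and Theorem 2, almost every trajectory settles at a mean distance $(1+o(1))Q$ from the leader, with a parabolic limiting density.

**Remark 3.** The dead zone has a simple informal explanation. The drain is the total variation of the pressure, so each superlevel set is charged for its perimeter, while the number of agents it holds depends on its volume. A narrow central peak is therefore inefficient. Flattening it creates a region of constant pressure, in which no thrust is needed.

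## 7 Conclusion

We solved the battery minimization problem of [1] over all soft conservative controllers, for dense flocks following a leader in uniform motion under Assumptions 1 and 2. The optimum is a dead zone followed by an affine law. Within this class, communication between agents and individual targets give no further gain at leading order. The result confirms, in this regime, the suboptimality of linear feedback observed in [1]. It also limits the possible improvement to about $10.5\%$ in two dimensions and $5.9\%$ in three.

The theorems are asymptotic, with each agent interacting with many neighbors. They do not cover the moderate densities or the maneuvering leader in the simulations of [1], where the savings may be different. Those cases remain open, as does repulsion whose Fourier transform changes sign.

## Appendix A. Proof of Proposition 1

*Convergence.* We follow the deformed-energy method of Haraux and Jendoubi, as presented in [19]. The energy $E=\frac M2|W|^2+H(X)$ satisfies

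$$
\dot E=-W^T(L+G)W\le0.
$$

Since $H$ is coercive, each solution $Z=(X,W)$ is global and bounded. Along it, $g$ is bounded below by a positive constant.

Put $E_\delta=E+\delta\,\nabla H\cdot W$, which is tame and $C^1$. We have

$$
\frac d{dt}(\nabla H\cdot W)=W^T\nabla^2H\,W-\frac1M|\nabla H|^2-\frac1M\nabla H\cdot(L+G)W.
$$

Moreover, $|\nabla E_\delta|+|\dot Z|\le C(|W|+|\nabla H|)$ along the solution. For small $\delta>0$, there are therefore constants $c,c'>0$ with

$$
-\dot E_\delta\ge c\big(|W|^2+|\nabla H|^2\big)\ge c'|\nabla E_\delta|\,|\dot Z|. \tag{17}
$$

Let $Z_\infty$ be a limit point of the solution, and put $e=E_\delta-E_\delta(Z_\infty)$. Then $e(Z(t))$ decreases to zero. If it reaches zero in finite time, (17) shows that the solution is at rest.

Otherwise, we use Kurdyka's inequality [20] (see also [19, Theorem 2.2]). It provides a ball around $Z_\infty$ and a continuous increasing function $\Theta$, with $\Theta(0)=0$ and $C^1$ away from zero, such that $\Theta'(e)|\nabla E_\delta|\ge1$ at all points of the ball where $e>0$. While the solution remains in this ball, (17) gives

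$$
c'|\dot Z|\le-\frac d{dt}\Theta(e).
$$

Starting from a time when $Z$ is close enough to $Z_\infty$, the solution cannot leave the ball and has finite length. It thus converges, and its limit is an equilibrium.

*Unstable limits.* The remaining argument is a version of the standard one for non-isolated saddles [21]. Let $Z_0=(X_0,0)$ be an equilibrium at which $\nabla^2H$ has a negative eigenvalue. Consider the symmetric matrix

$$
M\lambda^2I_{Nd}+\lambda\big(L(X_0)+g(0)I_{Nd}\big)+\nabla^2H(X_0).
$$

Its least eigenvalue is negative at $\lambda=0$ and positive for large $\lambda$. It is therefore singular at some $\lambda>0$, so the linearization $\mathcal A$ of (1) at $Z_0$ has a positive eigenvalue.

Split the phase space into the spectral subspaces $V^+$ and $V^-$ of $\mathcal A$ with positive and non-positive real parts. Choose $\lambda_0>0$ and an inner product making them orthogonal, such that

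$$
\langle\mathcal Az,z\rangle\ge3\lambda_0|z|^2\ \text{ on }V^+,\qquad \langle\mathcal Az,z\rangle\le\lambda_0|z|^2\ \text{ on }V^-.
$$

The vector field $\mathcal F$ of (1) satisfies

$$
\mathcal F(Z)-\mathcal F(Z')=\mathcal A(Z-Z')+o(|Z-Z'|)\qquad\text{as }Z,Z'\to Z_0.
$$

For the term $L(X)W$, this holds because $L$ is Lipschitz and $W\to0$. All other terms are $C^1$.

Suppose that two solutions remain forever in a sufficiently small ball around $Z_0$. Write their difference as $z^++z^-$, with $z^\pm\in V^\pm$. Then

$$
\frac d{dt}\big(|z^+|^2-|z^-|^2\big)\ge4\lambda_0\big(|z^+|^2-|z^-|^2\big).
$$

Boundedness forces $|z^+|\le|z^-|$ initially. The initial points of all such solutions thus lie on a Lipschitz graph over a subset of $V^-$, which is a null set.

Countably many of these balls cover all equilibria with a negative Hessian eigenvalue. A solution converging to such an equilibrium lies in one of the corresponding null sets at some integer time. The time-$n$ maps of (1) have locally Lipschitz inverses, so the initial conditions of these solutions also form a null set. ∎
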